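# Exponential Localization of Optimal Partial Matchings for a Class of Gibbs Processes, with Applications to ANOVA for Few Large Point Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

The transport-transform (TT) distance between two point patterns is the value of a global matching problem. We prove that its solution is nevertheless local: the radius within which one extra point changes the optimal matching has an exponential tail. This holds in boxes of every dimension $d\ge2$, at every fixed penalty and order, for a class of Gibbs processes that contains all Strauss and hard core processes. No mixing or subcriticality is assumed.

For independent, weakly interacting patterns in a growing cube, we deduce a joint normal approximation for all pairwise distances. In a balanced design, this gives a location test and a dispersion test with independent Student and Fisher null limits, for any fixed number of at least two patterns per group. For two Poisson groups with intensities bounded above and away from zero, the location test attains the minimax rate against slowly varying differences in intensity.

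## 1 Introduction

Replicated point pattern data often consist of a few patterns with many points each. Müller, Schuhmacher and Mateu (2022) analyze a flotation experiment with six patterns per treatment and up to 353 points per pattern. Their ANOVA uses only pairwise distances in the TT metric of Müller et al. (2020). It combines the location statistic of Anderson (2001) with a dispersion statistic of Levene type.

Their limit theorem lets the number of replicates grow. Their permutation tests are valid for any number, but with two groups of two or three patterns the $p$-value is at least $1/3$ or $1/10$, however large the patterns are. To use the information inside large patterns, one needs the joint distribution of their distances.

The obstacle is that a new point may take another point's partner, that point may take another's, and so on. If the penalty is so small that the graph of possible pairs has only small components, this chain stops quickly. Otherwise it could cross the whole window. Normal approximations for stabilizing functionals (Schreiber and Yukich, 2013; Last, Peccati and Schulte, 2016) require control of precisely this effect.

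The closest earlier results concern matchings with *independent* weights. Wästlund (2012) treats penalized matching in the mean field model. Krishnan and Ray (2024) prove uniqueness, qualitative decay of correlations and a central limit theorem for monomer-dimer ground states on $\mathbb Z^d$. For exponential weights, Lam and Sen (2025) obtain exponential decay on locally tree-like graphs of bounded degree, and polynomial decay when degrees are at most three. Ground states on bipartite graphs are also the subject of arXiv:2612.23299. In geometric settings, Fan, Wee and Yang (2026) study locality of posterior distributions of matchings in one dimension. Feng and Mordant (2026) and Feng (2026) study fluctuations of the quadratic matching cost without a cutoff.

In our problem the weights are functions of the point locations, degrees may be unbounded, and the points may interact strongly. We show that the chain of reassignments has an exponential tail all the same. The idea of making a disagreement path end by a local modification appears in Krishnan and Ray (2024). We use a geometric modification that preserves the gain of the path exactly and changes probabilities by only a bounded factor.

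| Result | Assumption on the patterns | Statement |
|---|---|---|
| Exponential localization | admissible (Definition 2) | Theorem 4 |
| Joint normal approximation | independent, weakly interacting (Definition 6) | Theorem 7 |
| Student and Fisher limits | as above, balanced design | Theorem 8 |
| Minimax detection rate | two Poisson groups, slowly varying difference | Theorem 9 |

*Table 1: Results and their main assumptions. The penalty is arbitrary but fixed.*

Section 2 introduces matchings and the class of processes. Section 3 proves localization, and Section 4 derives the normal approximation. Section 5 constructs the tests, and Section 6 discusses their scope. Auxiliary results are in the appendix.

## 2 Partial Matchings and Point Processes

Fix a dimension $d\ge2$, an order $p\ge1$ and a penalty $C>0$, and put $R=2^{1/p}C$. Balls $B(x,r)$ are closed, and boxes are closed and axis-parallel.

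### 2.1 Matchings and Prices

We merge two finite patterns $\xi,\eta$ into one *configuration* $\omega$ of points with two colours. Addition and removal of points are written with $+$ and $-$. A *matching* is a set of disjoint pairs of points of opposite colours at distance at most $R$. A pair has weight
$$w(x,y)=R^p-|x-y|^p,$$
and $M(\omega)$ is the maximal total weight of a matching. The TT metric is given by
$$d_{\mathrm{TT}}(\xi,\eta)^p=C^p|\omega|-M(\omega).\tag{1}$$
For a functional $F$ write $D_xF(\omega)=F(\omega+x)-F(\omega)$ and $D^2_{x,y}=D_xD_y$. Note that $0\le D_xM\le R^p$, and that $M$ is $pR^{p-1}$-Lipschitz in the position of each point.

A *price system* is a function $u\ge0$ on $\omega$ with $u(x)+u(y)\ge w(x,y)$ for all points of opposite colours. It *certifies* a matching if equality holds on the matched pairs and $u$ vanishes on the unmatched points. In that case the matching is optimal and $M(\omega)=\sum_xu(x)$. Conversely, by Egerváry's theorem, every finite weighted bipartite graph has a price system that certifies all its optimal matchings (Schrijver, 2003, Chapter 17).

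Call a configuration *generic* if distinct matchings have distinct weights.

**Lemma 1.** *Lebesgue-almost every configuration is generic. Let $\omega+z$ be generic, and let $\pi_0,\pi_1$ be the optimal matchings of $\omega$ and $\omega+z$.*

*(a) The symmetric difference $\pi_0\triangle\pi_1$ is a single path $\Gamma_z(\omega)=(q_0,q_1,\dots)$ with $q_0=z$, possibly consisting of $z$ alone.*

*(b) There is a price system on $\omega+z$ that certifies $\pi_1$, whose restriction to $\omega$ certifies $\pi_0$, and which has $u(z)=D_zM(\omega)$.*

*Proof.* For two distinct sets of disjoint index pairs, the difference of their weights is real analytic on the connected set of tuples of distinct points. It is not constant, as one sees by moving a point that the two sets treat differently. Its zero set is therefore null.

A component of $\pi_0\triangle\pi_1$ avoiding $z$ could be exchanged between the two matchings. This preserves the sum of their weights, so both would remain optimal, contradicting genericity. Since $z$ has degree at most one, (a) follows.

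For (b), add an artificial vertex $z^*$ joined only to $z$, with weight $D_zM(\omega)$. Both $\pi_1$ and $\pi_0\cup\{zz^*\}$ are optimal in the enlarged graph. Prices certifying both have $u(z^*)=0$ and hence $u(z)=D_zM(\omega)$. ∎

### 2.2 Admissible Processes

Let $W$ be a box, and let $\Pi$ be the unit rate Poisson process of coloured points in $W$. Integrals over coloured points include the sum over colours. We use the Mecke formula (Last and Penrose, 2017, Chapter 4): for $g\ge0$,
$$\mathbb E\sum_{\zeta\subset\Pi}g(\Pi-\zeta,\zeta)=\sum_{N\ge0}\frac1{N!}\int\mathbb E\,g(\Pi,\{x_1,\dots,x_N\})\,dx_1\cdots dx_N.\tag{2}$$

**Definition 2.** A random configuration with density $f$ with respect to the law of $\Pi$ is *admissible*, with parameters $\beta>0$, $\kappa\in(0,1]$ and $r_0\ge0$, if the following hold for all $\omega$ and all $x,q\notin\omega$.

* **(A1)** $f(\omega+x)\le\beta f(\omega)$.
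* **(A2)** $f(\omega+x)\ge\kappa f(\omega+q)$ whenever $x,q$ have the same colour and $|x-y|\ge|q-y|$ for all $y\in\omega\cap B(x,r_0)$.

Condition (A1) is local stability. Condition (A2) says that moving a point away from its neighbours costs at most a constant factor. The definition also applies to a single pattern, and two independent admissible patterns form an admissible configuration.

**Remark 3.** Every process whose conditional intensity lies between two positive constants is admissible. So is every process with density proportional to
$$\prod_{x\in\xi}b(x)\prod_{\{x,y\}\subset\xi}\phi(|x-y|),\tag{3}$$
where $0<\alpha\le b\le\beta$, and $\phi$ is nondecreasing, takes values in $[0,1]$ and equals $1$ on $(r_0,\infty)$. Here $\kappa=\alpha/\beta$. This includes Strauss and hard core processes of any activity and any range.

Below, $A$ and $c$ denote positive constants that may change from line to line. They depend only on $d,p,C$, the parameters of the processes and, from Section 4 on, the number of patterns. They never depend on the window.

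## 3 Exponential Localization

Let $z$ be a fixed coloured point of $W$, and let $\sigma$ be empty or consist of one further fixed point. We assume that $\Pi+\sigma+z$ is almost surely generic, which holds for almost every choice. The *radius* of a path from $z$ is $\max_j\|q_j-z\|_\infty$.

**Theorem 4.** *Let $\omega$ be admissible on $W$. For every box $\Lambda\subset W$ containing $\sigma+z$ and every $r\ge0$,*
$$\mathbb P\bigl(\Gamma_z((\omega\cap\Lambda)+\sigma)\text{ has radius at least }r\bigr)\le Ae^{-cr}.$$

For $v\in W$ write $\Lambda_r(v)=W\cap(v+[-r,r]^d)$.

**Corollary 5.** *Let $\omega$ be admissible on $W$.*

*(a) Let $v\in W$ and $r\ge1$. With probability at least $1-Ae^{-cr}$, each point of $\omega\cap\Lambda_1(v)$ has the same partner, or is unmatched, in both the optimal matching of $\omega$ and that of $\omega\cap\Lambda_r(v)$.*

*(b) For almost all $x,z$, we have $\mathbb P(D^2_{x,z}M(\omega)\ne0)\le Ae^{-c|x-z|}$.*

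*Proof of Theorem 4.* For any configuration $\omega$ write
$$\bar\omega=(\omega\cap\Lambda)+\sigma,\qquad\Phi(\omega)=D_zM(\bar\omega).$$
Fix one of the $2d$ signed coordinate vectors $e$. The *height* of a point $x$ is $\langle x-z,e\rangle$, and the height of a path is the largest height of its vertices. Let $T(s)$ be the probability that $\Gamma_z(\bar\omega)$ has height at least $s$.

Fix an even integer $\ell>p+5$, and set $K_0=\max\{(\ell+2)R,R+r_0\}$ and $K=K_0+3R$. We shall prove
$$T(s+K)\le A\bigl(T(s)-T(s+K)\bigr)\tag{4}$$
whenever $s>0$ and $\sigma$ has no point with height in $(s-K,s+K)$. Then $T(s+K)\le\frac A{1+A}T(s)$ for all but at most two of the levels $s=K,2K,\dots$. Iteration and a union bound over $e$ give the theorem.

Fix such an $s$. Call a coloured point $x\in\Lambda$ *terminal* for $\omega_0$ if there are optimal matchings of $\bar\omega_0+x$ and $\bar\omega_0+x+z$ whose symmetric difference is a path from $z$ to $x$ with height in $[s,s+K)$.

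*Step 1: sliding one point.* Suppose that $\bar\omega+z$ is generic and that $\Gamma_z(\bar\omega)=(q_0,q_1,\dots)$ has height at least $s+K$. Take $\pi_0,\pi_1,u$ from Lemma 1, applied to $\bar\omega$. Let $q=q_J$ be the first vertex of height at least $s$. Its height is below $s+R$, and at least $\ell+2$ vertices follow it.

Let $I$ be the set of indices $j<J$ for which $q_j$ and $q$ have opposite colours, and put
$$\psi(\tau)=\max_{j\in I}\bigl(w(q+\tau e,q_j)-u(q_j)\bigr).$$
The index $J-1$ gives $\psi(0)\ge u(q)\ge0$. All earlier vertices are lower than $q$, so they are farther than $R$ from $q+Re$, and $\psi(R)<0$. Choose $\tau\in[0,R]$ with $\psi(\tau)=0$, and let $i\in I$ attain the maximum there.

Put $x=q+\tau e$, with the colour of $q$. Its height lies in $[s,s+2R)$. It belongs to $\Lambda$, because this box contains both $q$ and a point of height at least $s+K$. By construction,
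$$w(x,q_i)=u(q_i)\ge0,\qquad w(x,q_j)\le u(q_j)\quad(j\in I).\tag{5}$$

*Step 2: ending the path at $x$.* Keep $q_1,\dots,q_i$. Delete all other points of $\omega\cap B(q,K_0)$, including any outside $\Lambda$. Also delete their $\pi_0$-partners, unless these are among $q_1,\dots,q_i$. Write
$$\omega=\omega_0+q+\zeta,$$
where $q+\zeta$ is the deleted set. It lies in $B(q,K_0+R)$, a ball that avoids $\sigma$. It contains $q_{i+1}$, since $|q_{i+1}-q|\le3R$. Moreover, $\zeta$ contains the consecutive vertices $q_{J+1},\dots,q_{J+\ell+2}$.

Apart from $q_1,\dots,q_i$, the configuration $\bar\omega_0$ consists of whole $\pi_0$-pairs and points unmatched by $\pi_0$. Complete these pairs with either of the two alternating sets of edges of the path
$$q_0,q_1,\dots,q_i,x.$$
This gives one matching of $\bar\omega_0+x$ and one of $\bar\omega_0+x+z$.

Retain the old prices and set $u(x)=0$. Every point of $\bar\omega_0+z$ within distance $R$ of $x$ is among $q_0,\dots,q_i$, so (5) shows that this is a price system. Equality holds on all pairs of both matchings. In either matching, an unmatched point is $x$ or was unmatched by $\pi_0$, and so has price zero. Both matchings are therefore optimal. Consequently
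$$x\text{ is terminal for }\omega_0,\qquad\Phi(\omega_0+x)=u(z)=\Phi(\omega).\tag{6}$$

*Step 3: comparing densities.* Every $y\in\omega_0\cap B(x,r_0)$ is among $q_1,\dots,q_i$ and is therefore lower than $q$. Hence $|x-y|\ge|q-y|$. Conditions (A1) and (A2) give
$$f(\omega)\le\beta^{|\zeta|}f(\omega_0+q)\le\kappa^{-1}\beta^{|\zeta|}f(\omega_0+x).\tag{7}$$

For arbitrary arguments, let $g(\omega_0,x)=f(\omega_0+x)$ if $x$ is terminal for $\omega_0$, and $g(\omega_0,x)=0$ otherwise. Define
$$G(\omega_0,q,t)=\sum_{\substack{x\in(q+[0,R]e)\cap\Lambda\\ \Phi(\omega_0+x)=t}}g(\omega_0,x)\in[0,\infty].$$
The sets $\{G>a\}$ are countable unions of projections of Borel sets, so $G$ is universally measurable. Let $\chi(\omega,\zeta)$ be the indicator that $\zeta$ contains $\ell+2$ consecutive vertices of $\Gamma_z(\bar\omega)$.

Apply (6) and (7), sum over all possible $q$ and $\zeta$, and use (2). This yields
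$$T(s+K)\le\frac1\kappa\,\mathbb E\int\sum_N\frac{\beta^N}{N!}\int_{B(q,K)^N}\chi(\Pi+q+\zeta,\zeta)\,G\bigl(\Pi,q,\Phi(\Pi+q+\zeta)\bigr)\,d\zeta\,dq.\tag{8}$$

*Step 4: integrating out the deleted points.* There are at most $N^{\ell+2}$ choices for the integration variables that form the consecutive vertices $y_0,\dots,y_{\ell+1}$. Fix one choice and write $\omega=\Pi+q+\zeta$.

Suppose first that $y_0y_1\in\pi_1$. Removing matched pairs from an optimal matching leaves an optimal matching of the remaining points. Since $\ell$ is even,
$$\begin{aligned}
M(\bar\omega+z)&=\sum_{j\text{ even}}w(y_j,y_{j+1})+M(\bar\omega+z-\{y_0,\dots,y_{\ell+1}\}),\\
M(\bar\omega)&=\sum_{j\text{ odd}}w(y_j,y_{j+1})+M(\bar\omega-\{y_1,\dots,y_\ell\}),
\end{aligned}$$
with $0\le j\le\ell$. Thus
$$\Phi(\omega)=\Phi_0-\sum_{j=0}^{\ell}(-1)^j|y_j-y_{j+1}|^p,$$
where $\Phi_0$ does not depend on $y_1,\dots,y_\ell$. If $y_0y_1\in\pi_0$, the same holds with the opposite sign and another $\Phi_0$.

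In both cases, consecutive vertices are within distance $R$, and their colours are determined by that of $y_0$. Lemma 10 in the appendix bounds the integral over $y_1,\dots,y_\ell$ by $A\int G(\Pi,q,t)\,dt$. Each remaining variable contributes a factor at most $2\operatorname{vol}B(0,K)$. The series in $N$ converges because of the factorial, so
$$T(s+K)\le A\,\mathbb E\iint G(\Pi,q,t)\,dt\,dq.\tag{9}$$

*Step 5: counting endpoints.* The function $x\mapsto\Phi(\Pi+x)$ is $2pR^{p-1}$-Lipschitz on $\Lambda$. By the one-dimensional area formula,
$$\int G(\Pi,q,t)\,dt\le2pR^{p-1}\int_0^Rg(\Pi,q+\tau e)\,d\tau.$$
Insert this in (9), substitute $x=q+\tau e$, and apply (2) again:
$$T(s+K)\le A\,\mathbb E\int g(\Pi,x)\,dx=A\,\mathbb E\Bigl[f(\Pi)\,\#\{x\in\Pi:x\text{ is terminal for }\Pi-x\}\Bigr].$$
By genericity the path from $z$ is almost surely unique, and it has only one last vertex. The count is thus at most one, and vanishes unless the height lies in $[s,s+K)$. This proves (4). ∎

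*Proof of Corollary 5.* For (a), add the points outside $\Lambda_r(v)$ in increasing order of $s(z)=\|z-v\|_\infty$. These numbers are almost surely distinct. If the matching changes at a point of $\Lambda_1(v)$, then for some added $z$ the path $\Gamma_z((\omega-z)\cap\Lambda_{s(z)}(v))$ has radius at least $s(z)-1$. By (2), (A1) and Theorem 4, the expected number of such $z$ is at most
$$\beta\int_{s(z)>r}Ae^{-c(s(z)-1)}\,dz,$$
which decays exponentially in $r$.

For (b), suppose that $\Gamma_x(\omega)$, $\Gamma_z(\omega)$ and $\Gamma_z(\omega+x)$ all have radius below $\|x-z\|_\infty/2$. The first path is then disjoint from the other two. Switching the optimal matching of $\omega$ along the first two paths shows that $D^2_{x,z}M\ge0$. The optimal matchings of $\omega$ and $\omega+x$ agree at all vertices of the third path. Switching the former along that path gives $D_zM(\omega)\ge D_zM(\omega+x)$. Hence $D^2_{x,z}M=0$, and Theorem 4 bounds the probability of the exceptional event. ∎

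## 4 Joint Limit Distribution of the Distances

For a normal limit we also need the patterns themselves to be weakly dependent.

**Definition 6.** An admissible pattern is *weakly interacting*, with further parameters $\alpha>0$ and $\theta\in(0,1)$, if
$$f(\xi+x)=\lambda(x,\xi\cap B(x,r_0))\,f(\xi),\qquad0\le\lambda\le\beta,\qquad\lambda(x,\emptyset)\ge\alpha,$$
and one of the following holds:

1. $\beta\operatorname{vol}B(0,r_0)\le\theta$;
2. the density has the form (3), and $\beta\int_{\mathbb R^d}(1-\phi(|y|))\,dy\le\theta$.

Every Poisson process with intensity function in $[\alpha,\beta]$ qualifies, with $r_0=0$. The definition places no restriction on the penalty $C$.

For patterns $\Xi_1,\dots,\Xi_n$ put $Z_{ij}=d_{\mathrm{TT}}(\Xi_i,\Xi_j)^p$. Write $d_K(S)$ for the Kolmogorov distance between the law of $(S-\mathbb ES)/\sqrt{\operatorname{Var}S}$ and the standard normal law.

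**Theorem 7.** *Let $\Xi_1,\dots,\Xi_n$ be independent weakly interacting patterns on a cube $W$ of sufficiently large volume $V$. Their laws may differ, but satisfy Definition 6 with the same parameters. If $S=\sum_{i<j}a_{ij}Z_{ij}$ and $\sum_{i<j}a_{ij}^2=1$, then*
$$cV\le\operatorname{Var}S\le AV,\qquad d_K(S)\le A\,\frac{(\log V)^{2d}}{\sqrt V}.$$
*If all patterns are Poisson, then $d_K(S)\le A/\sqrt V$.*

*Proof. Lower variance bound.* We may assume that $|a_{12}|\ge1/n$. Choose at least $cV$ disjoint balls of radius $C+R+r_0$ in $W$. Call their concentric balls of radius $C/2$ *cores*. A ball is *active* if it contains no points except for at most one point of $\Xi_1$ and at most one of $\Xi_2$, located in its core. By (A1), a pattern avoids a set $B$ with probability at least $e^{-\beta\operatorname{vol}B}$. The expected number of active balls is therefore at least $cV$.

Condition on the set of active balls and on everything outside their cores. By the finite range of $\lambda$, the contents of these cores are independent. In one such core, let $I_1,I_2$ indicate the presence of the two points $x_1,x_2$. Each of the four values of $(I_1,I_2)$ has conditional probability at least $c$.

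No point in the core can be matched outside it. By (1), its contribution to $S$ is a linear function of $(I_1,I_2)$ minus $a_{12}I_1I_2w(x_1,x_2)$, and $w(x_1,x_2)\ge C^p$. The mixed difference of its four conditional means thus has modulus at least $|a_{12}|C^p$. Each active core therefore contributes conditional variance at least $c$, which gives $\operatorname{Var}S\ge cV$.

*Local approximation.* We use the birth-and-death construction of Kendall and Møller (2000) and Ferrari, Fernández and Garcia (2002), independently for each pattern. Candidates are born at rate $\beta$ per unit volume and time, and have independent standard exponential lifetimes.

In case 1, a candidate at $x$ is accepted with probability $\lambda(x,\xi\cap B(x,r_0))/\beta$, where $\xi$ is the set of accepted living candidates. Its *parents* are the candidates alive within distance $r_0$ at its birth. In case 2, each living candidate $y$ is independently declared a parent with probability $1-\phi(|x-y|)$. The new candidate is rejected if it has an accepted parent, and is otherwise accepted with probability $b(x)/\beta$. In both cases the accepted candidates alive at time zero have density $f$.

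By the Mecke formula, the expected number of chains of $j$ successive parents starting from a candidate alive in $B$ at time zero is at most $\beta\operatorname{vol}(B)\theta^j$. Running the construction with only the candidates in $\Lambda_{2r}(v)$ therefore reproduces the pattern on $\Lambda_r(v)$, except with probability at most $Ae^{-cr}$.

Partition $W$ into congruent cubes $Q_v$ with centres $v$ and side in $[1/2,1]$. In each optimal matching, charge $C^p$ to an unmatched point and $|x-y|^p/2$ to each point of a pair. This gives $S=\sum_vX_v$, where $X_v$ collects the charges in $Q_v$ with coefficients $a_{ij}$. Define $X_v^{(r)}$ in the same way from the locally constructed patterns restricted to $\Lambda_r(v)$.

Both variables are bounded in modulus by $A$ times the Poisson number of candidates alive in $Q_v$. Corollary 5(a) and Hölder's inequality give
$$\mathbb P(X_v\ne X_v^{(r)})+\|X_v-X_v^{(r)}\|_{L^2}\le Ae^{-cr}.\tag{10}$$
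Two families of the $X_v^{(r)}$ are independent if their sets of centres are more than $4r$ apart in the supremum norm. Taking $r=\|v-v'\|_\infty/5$ shows that $\operatorname{Cov}(X_v,X_{v'})$ decays exponentially. Hence $\operatorname{Var}S\le AV$.

*Normal approximation.* Take $r$ to be a large constant times $\log V$, and let $S'=\sum_vX_v^{(r)}$. By (10), both $\mathbb P(S\ne S')$ and $\|S-S'\|_{L^2}$ are at most $V^{-1}$. The means and standard deviations of $S$ and $S'$ then differ by at most $V^{-1}$, so $d_K(S)\le d_K(S')+A/V$. Theorem 11(a) gives $d_K(S')\le Ar^{2d}V^{-1/2}$.

In the Poisson case, regard $S$ as a functional of one Poisson process on $W\times\{1,\dots,n\}$. Its first and second differences are bounded. By (1) and Corollary 5(b), $\mathbb P(D^2_{x,y}S\ne0)\le Ae^{-c|x-y|}$ almost everywhere. Theorem 11(b) now applies. ∎

## 5 ANOVA with a Fixed Number of Replicates

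Consider $k\ge2$ groups of $m\ge2$ patterns, with $n=km$ fixed. All patterns are independent, and those in group $g$ have law $P_g$. We let the volume $V$ of the cube tend to infinity. The laws may change with $V$, but remain weakly interacting with fixed parameters. Stationarity is not assumed.

### 5.1 The Two Statistics

For dispersion, form the row sums $Y_i=\sum_{j\ne i}Z_{ij}$. Let $F_{\mathrm{disp}}$ be the classical one-way ANOVA $F$-statistic of $Y_1,\dots,Y_n$. For $k=2$, the difference of its group means is $m-1$ times the difference of the two within-group means of the $Z_{ij}$. This is the Levene contrast of Müller et al. (2022), applied to $p$-th powers of distances.

For location, let $\bar Z_b$ and $\bar Z_w$ be the means of the $Z_{ij}$ over the $N_b=\binom k2m^2$ pairs between groups and the $N_w=k\binom m2$ pairs within groups. Put $\Delta=\bar Z_b-\bar Z_w$. For $p=2$, Anderson's statistic equals $1+m\Delta/\bar Z_w$.

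To studentize $\Delta$ we use the centring of Székely and Rizzo (2014),
$$\tilde Z_{ij}=Z_{ij}-\frac{Y_i+Y_j}{n-2}+\frac{\sum_lY_l}{(n-1)(n-2)}.$$
Divide the pairs $i<j$ into $k(k+1)/2$ blocks according to the groups of their two members. Let $\mathrm{RSS}$ be the sum of squared deviations of the $\tilde Z_{ij}$ from their block means, and set
$$\nu=\frac{n(n-3)-k(k-1)}2\ge1,\qquad t_{\mathrm{loc}}=\frac{\Delta}{\sqrt{(N_b^{-1}+N_w^{-1})\,\mathrm{RSS}/\nu}}.$$

The two tests reject when $t_{\mathrm{loc}}$ or $F_{\mathrm{disp}}$ exceeds a fixed upper quantile of $t_\nu$ or $F_{k-1,n-k}$, respectively. Similar studentizations are known for distances between high-dimensional vectors (Székely and Rizzo, 2013; Chakraborty and Zhang, 2021). Theorem 7 makes them available for point patterns.

### 5.2 Limit Distribution and Power

**Theorem 8.** *In the above setting, the following hold as $V\to\infty$.*

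*(a) If $P_1=\dots=P_k$, then $(t_{\mathrm{loc}},F_{\mathrm{disp}})$ converges in distribution to a pair of independent variables with laws $t_\nu$ and $F_{k-1,n-k}$.*

*(b) The power of the location test tends to one if and only if $\mathbb E\Delta/\sqrt V\to\infty$. The power of the dispersion test tends to one if and only if $\max_{i,j}|\mathbb EY_i-\mathbb EY_j|/\sqrt V\to\infty$.*

For Poisson groups the first criterion becomes explicit. Write $\|\cdot\|_2$ for the norm of $L^2(W)$.

**Theorem 9.** *Let $k=2$ and $0<\alpha<\beta$. There is $\varepsilon_0>0$, depending only on $d,p,C,\alpha,\beta$, with the following properties. Consider Poisson groups with intensity functions $\lambda_1,\lambda_2$ in $[\alpha,\beta]$ whose difference $\delta=\lambda_2-\lambda_1$ is Lipschitz and satisfies*
$$\|\nabla\delta\|_2\le\varepsilon_0\|\delta\|_2.\tag{11}$$

*(a) The power of the location test tends to one if and only if $\|\delta\|_2/V^{1/4}\to\infty$.*

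*(b) If $0<\rho_V=o(V^{1/4})$, then for any sequence of tests of $P_1=P_2$, the minimal power over these alternatives with $\|\delta\|_2=\rho_V$ is at most the size plus $o(1)$.*

Thus two patterns per group suffice to detect a root mean square difference of order larger than $V^{-1/4}$. No test improves on this order uniformly over the class (11).

*Proof of Theorem 8.* It suffices to argue along subsequences. By Theorem 7 and the Cramér–Wold device, we may assume that $V^{-1/2}(Z-\mathbb EZ)$ converges to a centred Gaussian vector with nonsingular covariance $\Sigma$.

Decompose $\mathbb R^{\binom n2}$ orthogonally into the constants, the space $\mathcal H_1$ of arrays $(a_i+a_j)$ with $\sum_ia_i=0$, and the space $\mathcal H_2$ of arrays with zero row sums. The dimensions are $1$, $n-1$ and $n(n-3)/2$. The array $\tilde Z$ is the projection of $Z$ onto $\mathcal H_2$.

Block averaging is averaging over permutations within groups, so it preserves all three spaces. Their block-constant subspaces have dimensions $1$, $k-1$ and $k(k-1)/2$. Hence $\mathrm{RSS}$ is the squared norm of the projection of $Z$ onto a $\nu$-dimensional subspace of $\mathcal H_2$. The coefficient array of $\Delta$ is block-constant, has zero row sums and has squared norm $N_b^{-1}+N_w^{-1}$. It therefore lies in $\mathcal H_2$ and is orthogonal to that subspace.

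Under the null hypothesis, $\mathbb EZ$ is constant and affects neither statistic. The entries of $\Sigma$ equal some $\sigma^2$ on the diagonal, some $\gamma$ for pairs sharing one index, and zero for disjoint pairs. Summing an array over the pairs that share one index with $\{i,j\}$ gives its two row sums minus twice its $(i,j)$ entry. So $\Sigma$ acts as the scalar $\sigma^2+(n-4)\gamma$ on $\mathcal H_1$ and as $\sigma^2-2\gamma$ on $\mathcal H_2$.

The two projections of the limit are thus independent spherical Gaussian vectors. An array in $\mathcal H_1$ has row sums $(n-2)a_i$ and squared norm $(n-2)\sum_ia_i^2$. The centred row sums of the limit are therefore spherical Gaussian on the sum-zero hyperplane and depend only on its $\mathcal H_1$ component. Cochran's theorem and the continuous mapping theorem give (a).

In general $\mathbb EZ$ is block-constant, so subtracting it changes neither $\mathrm{RSS}$ nor the residual sum of squares of the $Y_i$. Both, divided by $V$, have almost surely positive and finite limits. This proves sufficiency in (b).

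If $\mathbb E\Delta/\sqrt V$ is bounded above along a subsequence, the full support of the Gaussian limit keeps the probability of acceptance away from zero. The same argument applies to the dispersion test when the normalized differences of the $\mathbb EY_i$ stay bounded. ∎

*Proof of Theorem 9.* For $s,t\in[0,1]$, let $\mathbb E_{s,t}$ refer to independent Poisson patterns with intensities $\lambda_1+s\delta$ and $\lambda_1+t\delta$. Put $\mu(s,t)=\mathbb E_{s,t}M$ and $H_{s,t}(x,y)=\mathbb E_{s,t}D^2_{x,y}M$, where $x$ has the first colour and $y$ the second.

The point counts in (1) cancel in $\mathbb E\Delta$. Differentiating the Poisson series in $s$ and $t$ (Last and Penrose, 2017, Chapter 19) gives
$$\begin{aligned}
2\,\mathbb E\Delta&=\mu(0,0)+\mu(1,1)-\mu(0,1)-\mu(1,0)\\
&=\int_0^1\!\!\int_0^1\!\!\int_W\!\int_W\delta(x)\delta(y)H_{s,t}(x,y)\,dx\,dy\,ds\,dt.
\end{aligned}\tag{12}$$

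For opposite colours, $D^2_{x,y}M\ge0$ (Shapley, 1962). Indeed, take optimal matchings of $\omega+x$ and $\omega+y$. The alternating path from $x$ enters points of the second colour through pairs of the first matching, so it cannot reach $y$. Exchanging along it gives matchings of $\omega$ and $\omega+x+y$ with the same total weight.

If $|x-y|\le C$ and no point lies within $R$ of $x$ or $y$, then $D^2_{x,y}M=w(x,y)\ge C^p$. Together with Corollary 5(b), this yields, almost everywhere,
$$c\,\mathbf 1\{|x-y|\le C\}\le H_{s,t}(x,y)\le Ae^{-c|x-y|}.\tag{13}$$
The upper bound gives $\mathbb E\Delta\le A\|\delta\|_2^2$. Since $W$ is convex,
$$\int_{W\cap(W-h)}|\delta(x+h)-\delta(x)|^2\,dx\le|h|^2\|\nabla\delta\|_2^2.$$
Write $\delta(x)\delta(y)=\delta(x)^2+\delta(x)(\delta(y)-\delta(x))$ in (12). For $V\ge1$, (13) and the Cauchy–Schwarz inequality give
$$\mathbb E\Delta\ge c\|\delta\|_2^2-A\|\delta\|_2\|\nabla\delta\|_2.$$
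With $\varepsilon_0=c/(2A)$, the mean $\mathbb E\Delta$ is of exact order $\|\delta\|_2^2$. Part (a) follows from Theorem 8(b).

For (b) we use the standard random sign argument (Ingster and Suslina, 2003). By dilation, choose a smooth compactly supported function of unit $L^2$ norm that satisfies (11). Place $N\ge cV$ translates $\varphi_1,\dots,\varphi_N$ in $W$ with disjoint supports. Take
$$\lambda_1\equiv\lambda_0=\frac{\alpha+\beta}2,\qquad\delta=\frac{\rho_V}{\sqrt N}\sum_{j=1}^N\epsilon_j\varphi_j,$$
with independent uniform signs $\epsilon_j$. For large $V$, these alternatives satisfy all the requirements.

Under $\lambda_2=\lambda_1$, the product of the likelihood ratios of $\delta$ and $\delta'$ has expectation $\exp(m\int\delta\delta'/\lambda_0)$. The likelihood ratio of the mixture therefore has second moment
$$\cosh\Bigl(\frac{m\rho_V^2}{N\lambda_0}\Bigr)^N\le\exp\Bigl(\frac{m^2\rho_V^4}{2N\lambda_0^2}\Bigr)\longrightarrow1.$$
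The total variation distance between the mixture and the null law tends to zero, which proves (b). ∎

## 6 Conclusions and Discussion

For admissible processes, the optimal TT matching is exponentially localized at every fixed penalty, whether or not the graph of possible pairs percolates. For weakly interacting processes, the distances between a few large patterns then follow an asymptotically Gaussian linear model. Under the null hypothesis, location and dispersion occupy independent components of that model, and each can be studentized from the distance matrix alone.

Theorem 4 covers all the Strauss processes simulated by Müller et al. (2022). Theorems 7 and 8 need Definition 6, which excludes their hard core example. The constants are not uniform in $C$, so the results say nothing about matching without a cutoff. The tests are consistent exactly against the alternatives in Theorem 8(b), and we do not claim consistency against all alternatives. Their accuracy at moderate pattern sizes has not been assessed here.

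## A Auxiliary Results for Theorems 4 and 7

The first result says that the alternating cost of a sufficiently long path has a bounded density, wherever its ends are placed.

**Lemma 10.** *Let $\ell>p+5$ be an even integer. There is $A=A(d,p,R,\ell)$ such that, for all $y_0,y_{\ell+1}\in\mathbb R^d$ and all measurable $g\ge0$,*
$$\int g\Bigl(\sum_{j=0}^\ell(-1)^j|y_j-y_{j+1}|^p\Bigr)\prod_{j=0}^\ell\mathbf 1\{|y_j-y_{j+1}|\le R\}\,dy_1\cdots dy_\ell\le A\int_{\mathbb R}g(t)\,dt.$$

*Proof.* The left side is the integral of $g$ against a finite measure on $\mathbb R$. Put $h_t(x)=e^{\mathrm it|x|^p}\mathbf 1\{|x|\le R\}$. The characteristic function of this measure at $t$ is
$$(h_t*h_{-t}*\dots*h_t)(y_0-y_{\ell+1}),$$
with $\ell+1$ factors. Since $|\hat h_{-t}(v)|=|\hat h_t(-v)|$, Fourier inversion and Plancherel's theorem bound its modulus by $\operatorname{vol}B(0,R)\,\|\hat h_t\|_\infty^{\ell-1}$.

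Write $x=(x_1,x')$ with $x'\in\mathbb R^{d-1}$, and let $0<\varepsilon\le1$. If $|x|\le R$ and $|x'|\ge\varepsilon$, then
$$\frac{\partial^2}{\partial x_1^2}|x|^p=p|x|^{p-4}\bigl((p-1)x_1^2+|x'|^2\bigr)\ge\frac{\varepsilon^{p+2}}{R^4}.$$
Van der Corput's lemma (Stein, 1993, Chapter VIII) states that $|\int_Je^{\mathrm i\psi}|\le8\mu^{-1/2}$ for a smooth real function $\psi$ with $|\psi''|\ge\mu$ on an interval $J$. Apply it in $x_1$ to the phase $t|x|^p-\langle v,x\rangle$. The part of the ball with $|x'|<\varepsilon$ has volume at most $A\varepsilon$, because $d\ge2$. Hence
$$\|\hat h_t\|_\infty\le A\varepsilon+A(|t|\varepsilon^{p+2})^{-1/2}.$$
For $|t|\ge1$, the choice $\varepsilon=|t|^{-1/(p+4)}$ gives $\|\hat h_t\|_\infty\le A|t|^{-1/(p+4)}$. As $\ell-1>p+4$, the characteristic function is integrable, uniformly in $y_0,y_{\ell+1}$. The measure therefore has a uniformly bounded density. ∎

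The normal approximation uses the following special cases of Chen and Shao (2004, Theorem 2.6) and Last et al. (2016, Theorem 6.1).

**Theorem 11.** *(a) Let $(X_v)$ be centred random variables indexed by a finite subset of $\mathbb Z^d$. Suppose that subfamilies are independent whenever their index sets are at supremum distance greater than $m$. Then $S=\sum_vX_v$ satisfies*
$$d_K(S)\le75(10m+1)^{2d}\,\frac{\sum_v\mathbb E|X_v|^3}{(\operatorname{Var}S)^{3/2}}.$$

*(b) Let $S$ be a square integrable functional of a Poisson process whose intensity measure $\mu$ has finite total mass $t\ge1$. Suppose that $|D_xS|\le b$, $|D^2_{x,y}S|\le b$, $\operatorname{Var}S\ge t/b$, and*
$$\int\mathbb P(D^2_{x,y}S\ne0)^{1/8}\,\mu(dy)\le b\quad\text{for }\mu\text{-almost every }x.$$
*Then $d_K(S)\le A(b)\,t^{-1/2}$.*
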